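# MULTILINEAR MULTITASK LEARNING FROM SHARED INPUTS: HIGHER RANK CAN NEED FEWER SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multilinear multi-task learning (MTL) describes tensor-valued task parameters by shared Tucker factors and task-specific cores. Its theory gives each task independent inputs, although in practice one set of inputs is often labelled for every task. This paper determines how many such shared Gaussian inputs are needed. With a linear representation, adding tasks does not reduce this number. With a multilinear representation of order $N\ge2$, dimension $d$ and rank $r\le d/2$, and with at least $r^N$ generic tasks, the identifiability threshold is exactly
$$r^N+N(d-r)/r^{N-1}.$$
It initially decreases with the rank and can be far below $d$, whereas restricted isometry requires $dr$ inputs. For an arbitrary instance, we characterize the threshold by an algebraic invariant of the span of the tasks, and we give this invariant a spectral form. We then prove a weaker isometry that holds at the corresponding sample size, up to logarithms of the ranks. It yields global linear convergence of projected gradient descent to the minimax error. Finally, when $d\times d$ matrix tasks span their shared space, an alternating eigenvector method recovers them from $\tilde O(d+r^2)$ inputs in polynomial time, and from a nearly optimal $\tilde O(d/r+r^2)$ inputs in time $e^{O(r^4)}$ times a polynomial.

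## 1 INTRODUCTION

MTL uses relations among tasks to reduce the data that each task needs. Anonymous (2026) studies multi-task tensor linear regression (MTTLR), in which task $k\in[K]$ has parameter
$$\mathcal X_k^\star=\mathcal S_k^\star\times_1U_1^\star\cdots\times_NU_N^\star,\qquad U_n^\star\in\mathbb R^{d_n\times r_n}.$$
That paper shows that the tasks can divide the cost of learning the factors. Its guarantees assume independent inputs across tasks, so each new task measures the factors in new directions.

Many multi-task datasets are built differently. In that paper's own CelebA experiment, all forty tasks label the same images. The corresponding regression model is
$$y_i^k=\langle\mathcal A_i,\mathcal X_k^\star\rangle+\xi_{k,i},\qquad (i,k)\in[m]\times[K],\tag{1}$$
where the input $\mathcal A_i$ does not depend on $k$.

For a linear representation ($N=1$), this change removes the gain in exact recovery. If $m<d_1$, a vector orthogonal to all inputs can be added to a factor column without changing any label, however large $K$ is. In the multilinear model, moving one factor column changes many tensors at once, and all these changes must escape detection. This suggests the question:

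*How many inputs are needed to learn a shared multilinear representation when every task is labelled on the same inputs?*

Our contributions are as follows, with $R=\prod_nr_n$.

- We show that the threshold for every instance is of order $R+\Gamma$, where $\Gamma$ is an explicit invariant of the span of the tasks. When the tasks span their shared space, we find the threshold exactly.
- We show that $\Gamma$ is the infimum of a spectral quantity over invertible mixings of the tasks. This quantity controls an isometry that survives when restricted isometry is impossible.
- We prove that projected gradient descent converges linearly from zero to the minimax error. It needs no sample splitting and no signal-to-noise condition. For matrix tasks, its projection takes polynomial time when the ranks and $K$ are fixed.
- For spanning tasks, we give an alternating eigenvector method. For matrices and $r^3\lesssim d$, it improves on the restricted isometry barrier by a factor $r$ in polynomial time, and by a factor $r^2$ with a costlier initialization, up to logarithms.

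| Setting and method | Distinct inputs | Time |
|---|---|---|
| Independent inputs, any method | at least $Kr^2+2r(d-r)$ | – |
| Shared inputs, linear representation | $d^2$ | polynomial |
| Shared inputs, restricted isometry (Luo & Zhang, 2024) | at least $dr$ | – |
| Shared inputs, Algorithm 2, spectral start | $\tilde O(d+r^2)$ | polynomial |
| Shared inputs, Algorithm 2, lifted start | $\tilde O(d/r+r^2)$ | $e^{O(r^4)}\cdot$ polynomial |
| Shared inputs, exact threshold | $r^2+2(d-r)/r$ | – |

Table 1: Noiseless recovery of $d\times d$ matrix tasks that span their $r^2$-dimensional shared space. The notation $\tilde O$ hides a factor $\log^3(2r)$.

## 2 NOTATIONS AND PRELIMINARIES

The order $N$ is fixed, and constants $c,C$ depend only on $N$. We assume $d_n\ge2r_n$ and write $D=\prod_nd_n$. The spectral norm is $\|\cdot\|$. *Equal sizes* means $N\ge2$, $d_n=d$ and $r_n=r$ for all $n$.

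A *family* of $K$ tensors is stored as a matrix $X\in\mathbb R^{D\times K}$. Its stacked unfolding is $X_{(n)}=[(\mathcal X_1)_{(n)},\dots,(\mathcal X_K)_{(n)}]$, and $X\times_nB$ applies the mode product to every column. The model class is
$$\mathcal M=\{X:\operatorname{rank}X_{(n)}\le r_n\text{ for all }n\}.$$
The families of ranks exactly $r_n$ form a manifold $\mathcal M^\circ$ of dimension $KR+\sum_nr_n(d_n-r_n)$. We write (1) as
$$Y=AX^\star+\Xi,$$
where $X^\star\in\mathcal M^\circ$ is fixed. The matrices $A\in\mathbb R^{m\times D}$ and $\Xi\in\mathbb R^{m\times K}$ are independent, with i.i.d. $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$ entries respectively.

The true factors have orthonormal columns. Put $Q^\star=\bigotimes_nU_n^\star$. The *shared space* is $\mathcal U^\star=\operatorname{col}(Q^\star)$. The *task span* is $\mathcal W=\operatorname{col}(X^\star)\subseteq\mathcal U^\star$, and $\ell=\dim\mathcal W$. The *mode-$n$ span* of a space $\mathcal V$ of tensors is the span of the mode-$n$ fibers of its elements. Its dimension is $r_n(\mathcal V)$, so $r_n(\mathcal W)=r_n$.

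We call $X^\star$ *identifiable* if it is the only $X\in\mathcal M$ with $AX=AX^\star$.

## 3 RELATED WORKS

**MTL and multi-response tensor regression.** Tripuraneni et al. (2021) and Cai et al. (2026) study shared linear subspaces. Anonymous (2026) and Chen et al. (2026) study tensor tasks that hold their own datasets. Model (1) is a case of tensor-on-tensor regression (Lock, 2018; Raskutti et al., 2019). The closest guarantees we know are those of Luo & Zhang (2024), who obtain optimal error rates under tensor restricted isometry. With equal sizes, that property fails for every $A$ when $m<dr$. Indeed, $A$ then annihilates a nonzero element of $\mathbb R^d\otimes\mathbb R^r\otimes e_1\otimes\cdots\otimes e_1$, and all ranks of this element are at most $r$. Our results apply below this barrier.

**Joint sparse recovery.** For vectors with a common support, a larger signal span is known to reduce the number of shared measurements (Feng & Bresler, 1996; Davies & Eldar, 2012; Lee et al., 2012). There the number still exceeds the support size. Algorithm 2 uses the MUSIC criterion of this literature, due to Schmidt (1986). MUSIC tests one atom at a time, which fails here when $m<d$ because $\ker A$ contains rank-one tensors. We test whole product subspaces instead.

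**Tools.** Generic identifiability by dimension counting follows Balan et al. (2006) and Rong et al. (2021). Theorem 2 is an instance of the correspondence between subspace inequalities and scaling (King, 1994; Gurvits, 2004; Garg et al., 2020), and we prove the form we need directly. Eftekhari et al. (2015) applied the chaos bound of Krahmer et al. (2014) to sparse signals measured by repeated blocks. We apply it with a new covering estimate. Algorithm 1 is iterative hard thresholding (Blumensath & Davies, 2009; Rauhut et al., 2017) over a smaller set. Our initializations use tensor unfolding as in Richard & Montanari (2014).

## 4 PROPOSED METHOD

### 4.1 Two Measures of Difficulty

With shared inputs, the labels of any linear combination of tasks are already known. What matters is therefore the number of factor parameters that each independent direction of $\mathcal W$ must determine.

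**Definition 1 (Load).** *The load of $X^\star$ is*
$$\Gamma=\max_{\mathcal V\subsetneq\mathcal W}\frac{\sum_nd_n\,(r_n-r_n(\mathcal V))}{\ell-\dim\mathcal V},\tag{2}$$
*where $\mathcal V$ ranges over linear subspaces.*

Taking $\mathcal V=0$ gives $\Gamma\ge\sum_nd_nr_n/\ell$, which can be far from tight. For example, suppose some matrix tasks span the upper-left $(r-1)\times(r-1)$ block and one further task is $e_re_r^\top$. Then $\ell=(r-1)^2+1$, but $\Gamma\ge2d$.

**Definition 2 (Spectral Load).** *For a family $X$, define $L_n(X)\in\mathbb R^{K\times K}$ and $\gamma(X)$ by*
$$[L_n(X)]_{kj}=\big\langle(\mathcal X_k)_{(n)},(X_{(n)}X_{(n)}^\top)^\dagger(\mathcal X_j)_{(n)}\big\rangle,\qquad\gamma(X)=\Big\|\sum_nd_nL_n(X)\Big\|.$$
*Let $\mathcal M_\tau=\{X\in\mathcal M:\gamma(X)\le\tau\}$.*

Thus $L_n$ is the Gram matrix of the tasks after whitening mode $n$. The set $\mathcal M_\tau$ is a closed cone (Appendix B).

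### 4.2 Projected Gradient Descent

Our first method constrains the spectral load as well as the ranks.

> **Algorithm 1: Projected gradient descent.** Set $X^0=0$. For $t=0,1,\dots$, compute
> $$Z^t=X^t+\tfrac1mA^\top(Y-AX^t),\qquad X^{t+1}\in\arg\min_{X\in\mathcal M_\tau}\|X-Z^t\|_F.$$

### 4.3 Alternating Eigenvector Method

Suppose the sizes are equal and $\ell=R$. Without noise, $\operatorname{col}(Y)=A\mathcal U^\star$. The factors can then be fitted without estimating the cores.

> **Algorithm 2: Alternating eigenvector method.**
>
> 1. Let $W$ contain the top $R$ left singular vectors of $Y$, and let $W_\perp$ complete them to an orthonormal basis. Let $\mathcal B_j$ be the rows of $W_\perp^\top A$, viewed as tensors. Set
> $$Z=A^\top W/\sqrt m,\qquad f(U_1,\dots,U_N)=\Big\|W_\perp^\top A\bigotimes_nU_n\Big\|_F^2.$$
> 2. Initialize in one of two ways.
>    - *Spectral start.* Let $U_n^0$ contain the top $r$ left singular vectors of $Z_{(n)}$.
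>    - *Lifted start.* Take a spectral-norm $c$-net of the orthogonal $R\times R$ matrices. For each $O$ in it, view $ZO\in\mathbb R^{d^N\times r^N}$ as an order-$N$ tensor whose modes are indexed by $[d]\times[r]$. Reshape the top left singular vector of each unfolding to $d\times r$, and orthonormalize it. Keep the candidate with the smallest $f$.
> 3. In each sweep $t=1,2,\dots$, for $n=1,\dots,N$, replace $U_n$ by the bottom $r$ eigenvectors of
> $$\sum_j(\mathcal B_j)_{(n)}\Big(\bigotimes_{i\ne n}U_iU_i^\top\Big)(\mathcal B_j)_{(n)}^\top.$$
> 4. Fit each task's core by least squares.

Each update in Step 3 minimizes $f$ exactly over one orthonormal factor.

## 5 THEORETICAL GUARANTEES

### 5.1 Threshold for Identifiability

**Theorem 1.** *Fix any $X^\star\in\mathcal M^\circ$, and let $\varrho=\max_nr_n/d_n$.*

1. *If $m\ge R+\Gamma$, then $X^\star$ is almost surely identifiable.*
2. *If $m<\max\{R,(1-\varrho)\Gamma\}$, then almost surely infinitely many $X\in\mathcal M$ satisfy $AX=AX^\star$.*

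The two bounds differ by a factor of at most three. Their ratio tends to one as the dimensions grow with the ranks fixed. For generic tasks we can say more.

**Corollary 1.** *Suppose the sizes are equal.*

1. *For Lebesgue-almost all cores, $\ell=\min\{K,R\}$ and $\Gamma=Ndr/\ell$, and identifiability fails almost surely if $m<R+Nr(d-r)/\ell$.*
2. *If $\ell=R$, identifiability holds almost surely for $m>m^\star$ and fails almost surely for $m<m^\star$, where*
$$m^\star=r^N+\frac{N(d-r)}{r^{N-1}}.\tag{3}$$

**Sample Complexity.** The threshold (3) decreases with $r$ until $r\asymp d^{1/(2N-1)}$, where it is of order $d^{N/(2N-1)}$. For $1000\times1000$ matrices with shared rank-ten factors, 299 inputs identify any spanning family of tasks. A single rank-one matrix of that size has 1999 parameters.

**Benefit of MTL.** Generic tasks divide the cost of the factors by $K$ until $K=R$. Further tasks do not improve identifiability. In the synthetic setting $N=3$, $d=20$, $r=3$, $K=50$ of Anonymous (2026), 33 shared inputs suffice. Separate inputs must number at least 1503 in total.

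### 5.2 Spectral Form of the Threshold

Multiplying $Y$ on the right by an invertible $\Omega$ replaces $X^\star$ by $X^\star\Omega$. This mixing preserves $\Gamma$ but can change $\gamma$.

**Theorem 2.** *For every $X^\star\in\mathcal M^\circ$, we have $\Gamma=\inf_{\Omega\in\mathrm{GL}(K)}\gamma(X^\star\Omega)$.*

The next theorem replaces restricted isometry. It compares a candidate only with families in the true shared space. Define
$$\mathcal E_\tau=\{X-X':X\in\mathcal M_\tau,\ \operatorname{col}(X')\subseteq\mathcal U^\star\}.$$

**Theorem 3.** *Let $\tau\ge\Gamma$ and $0<\delta<1$. If $m\ge C\delta^{-2}(R+\tau)\log^3(2R)$, then with probability at least $1-2e^{-c\delta^2m}$,*
$$\Big|\tfrac1m\langle AE,AE'\rangle-\langle E,E'\rangle\Big|\le\delta\|E\|_F\|E'\|_F\quad\text{for all }E,E'\in\mathcal E_\tau.\tag{4}$$

### 5.3 Guarantee of Projected Gradient Descent

Let $p=KR+\sum_nd_nr_n$.

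**Theorem 4.** *Suppose $\gamma(X^\star)\le\tau$ and*
$$m\ge C(R+\tau)\log^3(2R).\tag{5}$$
*With probability at least $1-Ce^{-c\min\{m,p\}}$, Algorithm 1 satisfies, for all $t$,*
$$\|X^t-X^\star\|_F\le2^{-t}\|X^\star\|_F+C\sigma\sqrt{p/m}.\tag{6}$$
*Conversely, if some family in $\mathcal M^\circ$ has spectral load below $\tau$, then every estimator satisfies $\sup_{X\in\mathcal M_\tau\cap\mathcal M^\circ}\mathbb E_X\|\hat X-X\|_F^2\ge c\sigma^2p/m$.*

**Statistical Error.** The average squared error per task is of order
$$\sigma^2\Big(\frac Rm+\frac{\sum_nd_nr_n}{mK}\Big).$$
This is also the rate for independent inputs. Tasks beyond the first $R$ therefore still help, by averaging the noise.

**Sample Complexity.** Definition 2 gives $\gamma(X)\le\sum_nd_n\min\{r_n,\|X\|^2/\sigma_{r_n}^2(X_{(n)})\}$. For equal sizes and i.i.d. Gaussian cores, Lemma 1 then gives $\gamma(X^\star)\le Cdr/\min\{K,R\}$ with probability at least $1-Ce^{-c(r+K)}$. In this case (5) matches Theorem 1 up to logarithms.

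**Remark 1 (Arbitrary Instances).** Without noise, (5) suffices with any $\tau>\Gamma$. By Theorem 2 and continuity, some rational invertible $\Omega$ has $\gamma(X^\star\Omega)<\tau$. Interleave runs of Algorithm 1 on $Y\Omega$ over all rational invertible $\Omega$. On the single event (4) with $\delta=1/4$, the run for a suitable $\Omega$ converges, and every iterate $\hat X$ of every run satisfies
$$\|\hat X\Omega^{-1}-X^\star\|_F\le2\|\Omega^{-1}\|\,\|A\hat X-Y\Omega\|_F/\sqrt m.$$
The right side is observable and gives a stopping rule. We do not bound the time needed to reach a suitable $\Omega$.

**Proposition 1.** *Let $N=2$, and fix $r_1,r_2,K$. Given rational $Z$ and $\tau>0$, one can compute a point of $\mathcal M_\tau$ whose squared distance to $Z$ is within $\eta^2$ of the minimum. The time is polynomial in the input length and $\log(1/\eta)$.*

Such errors add at most $6\eta$ to (6). Without noise, one can first reduce $K$ to $\ell\le R$ by keeping a basis of the columns of $Y$.

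### 5.4 Guarantee of the Alternating Eigenvector Method

**Theorem 5.** *Suppose the sizes are equal, $\ell=R$, and $\zeta:=\sigma\sqrt{1+K/m}/\sigma_R(X^\star)\le c$. Let $m_0=r(d/r)^{N/2}$ for the spectral start and $m_0=(d/r)^{N/2}$ for the lifted start. If*
$$m\ge C\big(R+d/r^{N-1}\big)\log^3(2R)+Cm_0,\tag{7}$$
*then with probability at least $1-Ce^{-c\min\{m,d\}}$, Algorithm 2 satisfies, for all $t$,*
$$\max_n\tfrac1r\big\|(I-U_n^\star U_n^{\star\top})U_n^t\big\|_F^2\le2^{-t}+C\zeta^2.$$
*If $\sigma=0$, the fitted task parameters converge linearly to $X^\star$.*

**Computational Complexity.** The spectral start and each sweep take polynomial time in all dimensions and ranks. The lifted start costs an extra factor $e^{O(R^2)}$. For $N=2$, it attains (3) up to logarithms. Without noise, neither guarantee depends on the conditioning of the cores.

**Communication Complexity.** If the server knows the inputs, each task uploads its $m$ labels once. For $N=2$ and $r^2\le d$, the spectral version uploads $\tilde O(d)$ numbers per task in total. One round of factor gradients in Anonymous (2026) uploads $2dr$.

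## 6 CONCLUSION

A multilinear representation keeps its multi-task gain when the tasks share their inputs. The number of inputs needed is governed by the load of the task span, and it can be much smaller than the side length of a single task parameter. Our results are theoretical and assume Gaussian inputs and known ranks. We do not know whether the order of (3) can be reached for matrices in time polynomial in the rank. For $N\ge3$, a gap remains between (3) and (7), and we give no efficient projection for Algorithm 1.

## APPENDICES

Appendices A–E prove the five theorems in order. Appendix F states the published lemmas that we use.

## A PROOF OF THEOREM 1 AND COROLLARY 1

### A.1 Sufficiency

Since $m\ge R$, the matrix $A$ is almost surely injective on $\mathcal U^\star$. Suppose that $X\in\mathcal M$, $X\ne X^\star$ and $AX=AX^\star$. The columns of $X$ lie in some $\mathcal U=\bigotimes_n\mathcal U_n$ with $\dim\mathcal U_n=r_n$. Then $A\mathcal W\subseteq A\mathcal U$, and $\mathcal U\ne\mathcal U^\star$ by injectivity. Put
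$$a_n=r_n-\dim(\mathcal U_n\cap\operatorname{col}U_n^\star),\qquad\mathcal V=\mathcal W\cap\mathcal U,\qquad s=\ell-\dim\mathcal V.$$
We have $a\ne0$ and $r_n(\mathcal V)\le r_n-a_n$. Hence $s\ge1$, and (2) gives $\sum_nd_na_n\le s\Gamma$.

Fix one of the finitely many values of $(a,s)$. Choose each $\mathcal U_n$ by first choosing its intersection with $\operatorname{col}U_n^\star$. This shows that the possible tuples $(\mathcal U_n)$ form a semialgebraic set of dimension at most
$$\sum_n\big[a_n(r_n-a_n)+a_n(d_n-r_n)\big]=\sum_na_n(d_n-a_n).$$

For a fixed tuple, take a basis of $\mathbb R^D$ that starts with a basis of $\mathcal U$ and continues with $s$ vectors of $\mathcal W$. In this basis, $A\mathcal W\subseteq A\mathcal U$ forces $s$ columns of $A$ into the span of the first $R$. Such matrices form a set of dimension at most $mD-s(m-R)$.

By Lemma 4, the union over tuples has measure zero whenever
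$$\sum_na_n(d_n-a_n)<s(m-R).\tag{8}$$
If $m\ge R+\Gamma$, then (8) follows from $a\ne0$ and $\sum_nd_na_n\le s\Gamma$. ∎

### A.2 Necessity

If $m<R$, we can add any element of $\ker A\cap\mathcal U^\star\ne0$ to a task. So assume $m<(1-\varrho)\Gamma$.

Let $\mathcal V$ attain (2), and put $a_n=r_n-r_n(\mathcal V)$ and $s=\ell-\dim\mathcal V$. Let $\mathcal G$ be the group of maps $g=\bigotimes_ng_n$, where $g_n\in\mathrm{GL}(d_n)$ fixes the mode-$n$ span of $\mathcal V$ pointwise. The orbit $\mathcal O=\mathcal GX^\star\subseteq\mathcal M$ is a semialgebraic manifold. The mode spans of its points range over all tuples of $r_n$-dimensional subspaces containing the mode spans of $\mathcal V$. Therefore
$$\dim\mathcal O\ge\sum_na_n(d_n-r_n)\ge(1-\varrho)s\Gamma>ms.$$

Every matrix $gX^\star-X^\star$ vanishes on $\{v\in\mathbb R^K:X^\star v\in\mathcal V\}$, which has codimension $s$. So, for every $A$, the map $X\mapsto AX$ sends $\mathcal O$ into an affine space of dimension $ms$. By Lemma 4, the points with a finite fiber form a null subset of $\mathcal O$.

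By Fubini's theorem, some point $gX^\star$ has an infinite fiber for almost every $A$. Applying $g^{-1}$ shows that $X^\star$ has an infinite fiber under $Ag$. The map $A\mapsto Ag$ is a linear bijection, so it preserves null sets. ∎

### A.3 Proof of Corollary 1

**Generic load.** If $K>R$, the first $R$ tasks generically span $\mathcal U^\star$. We may therefore assume $K\le R$.

Call a tuple of complex cores *bad* if, for some $n$ and $v\ge1$, the map $z\mapsto\sum_kz_k\mathcal S_k$ sends a $v$-dimensional subspace of $\mathbb C^K$ to a space whose mode-$n$ span has dimension $b<vr/K$. Grassmannians are projective, so the bad tuples form a Zariski-closed set.

To see that this set is proper, let $\omega=e^{2\pi\mathrm i/r}$ and take any $K$ of the $R$ tensors
$$r^{-1/2}\sum_{i\in\mathbb Z_r}\omega^{ij}\,e_i\otimes e_{i+h_2}\otimes\cdots\otimes e_{i+h_N},\qquad j,h_2,\dots,h_N\in\mathbb Z_r.$$
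They are orthonormal, and each satisfies $\mathcal S_{(n)}\mathcal S_{(n)}^*=I/r$. Let $\Pi$ project onto the mode-$n$ span of a $v$-dimensional subspace of their span, and let $b=\operatorname{rank}\Pi$. Computing a trace on their span gives
$$v\le\sum_k\|\mathcal S_k\times_n\Pi\|_F^2=Kb/r.$$
This tuple is not bad, so almost every real tuple is not bad.

For such a tuple, the case $b=0$ gives $\ell=K$. Moreover, $r-r_n(\mathcal V)\le r(\ell-\dim\mathcal V)/\ell$ for all $\mathcal V$, with equality at $\mathcal V=0$. Hence $\Gamma=Ndr/\ell$.

**Failure.** An alternative solution for a basis of the tasks extends to all tasks by linearity, so assume $K=\ell$. If $m<R+Nr(d-r)/\ell$, then $\dim\mathcal M^\circ>mK$. As in A.2, almost every point of $\mathcal M^\circ$ has an infinite fiber almost surely. By rotational invariance of $A$, this property depends only on the cores. When $\ell=R$, it holds for every instance, because any two bases of $\mathcal U^\star$ differ by an invertible mixing.

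**Success when $\ell=R$.** In A.1 we now have $s=R-\prod_n(r-a_n)$. Put $y=\sum_na_n/(Nr)\in(0,1]$. The AM–GM inequality and $N\ge2$ give $s\ge Ry(2-y)$. Concavity and $d\ge2r$ give
$$\sum_na_n(d-a_n)\le Nry(d-ry)\le Nr(d-r)\,y(2-y)\le s(m^\star-R).$$
Thus (8) holds whenever $m>m^\star$. ∎

## B PROOF OF THEOREM 2

### B.1 Properties of the Spectral Load

Let $\rho_n=X_{(n)}X_{(n)}^\top$ and $\tilde X=X\times_n(\rho_n^\dagger)^{1/2}$. Then $L_n(X)=\tilde X^\top\tilde X$ and $X\times_nB=\tilde X\times_n(B\rho_n^{1/2})$. Hence, for every $B$,
$$(X\times_nB)^\top(X\times_nB)\preceq\|BX_{(n)}\|^2L_n(X).\tag{9}$$
Taking multiples of $(\rho_n^\dagger)^{1/2}$ for $B$ shows that
$$v^\top L_n(X)v=\sup\{\|(X\times_nB)v\|^2:\|BX_{(n)}\|<1\}.$$
So $\gamma$ is lower semicontinuous, and $\mathcal M_\tau$ is closed. On $\mathcal M^\circ$ the ranks are constant, so $\gamma$ is continuous there.

The value $\gamma(X)$ is unchanged by nonzero scaling. It is also unchanged by $X\mapsto XH$ when $H$ has orthonormal columns whose span contains the row space of $X$. Indeed, $\rho_n$ then stays the same and $L_n$ becomes $H^\top L_nH$.

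### B.2 Lower Bound on the Infimum

Let $X=X^\star\Omega$, and fix $\mathcal V\subsetneq\mathcal W$ with $a_n,s$ as in A.2. Choose $B_n$ that vanishes on the mode-$n$ span of $\mathcal V$ and makes $B_nX_{(n)}$ a matrix with $a_n$ orthonormal rows. The matrix
$$\sum_nd_n(X\times_nB_n)^\top(X\times_nB_n)$$
has trace $\sum_nd_na_n$ and rank at most $s$. By (9), its norm is at most $\gamma(X)$. Thus $\sum_nd_na_n\le s\gamma(X)$, and so $\Gamma\le\gamma(X)$.

### B.3 Upper Bound on the Infimum

By B.1, we may assume $K=\ell$. Orthonormal factors do not affect $L_n$, so we work with the cores. Fix $\tau>\Gamma$. For $0\prec H\preceq I_\ell$, define
$$\rho_n(H)=\sum_{k,j}H_{kj}(\mathcal S_k^\star)_{(n)}(\mathcal S_j^\star)_{(n)}^\top,\qquad\psi(H)=\sum_nd_n\log\det\rho_n(H)-\tau\log\det H.$$

We first show that $\psi$ attains its minimum. Write $H=O\operatorname{diag}(e^{-x_i})O^\top$, with $O$ orthogonal and $0=x_0\le x_1\le\dots\le x_\ell$. Put
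$$\mathcal T_i=\sum_kO_{ki}\mathcal S_k^\star,\qquad\mathcal V_i=\operatorname{span}(\mathcal T_1,\dots,\mathcal T_i),\qquad\alpha_{ni}=r_n(\mathcal V_i)-r_n(\mathcal V_{i-1}).$$
Then $\rho_n(H)=\sum_ie^{-x_i}(\mathcal T_i)_{(n)}(\mathcal T_i)_{(n)}^\top$. We can form a basis of $\mathbb R^{r_n}$ by taking $\alpha_{ni}$ columns from each $(\mathcal T_i)_{(n)}$. The Cauchy–Binet formula gives
$$\log\det\rho_n(H)\ge-\sum_i\alpha_{ni}x_i-C_O,$$
with $C_O$ independent of $x$. The determinant of the chosen columns is continuous in $O$. So the inequality holds on a neighborhood of $O$, with the same $\alpha_{ni}$ and a larger constant.

Summation by parts and (2) give
$$\sum_{n,i}d_n\alpha_{ni}x_i=\sum_i(x_i-x_{i-1})\sum_nd_n\big(r_n-r_n(\mathcal V_{i-1})\big)\le\Gamma\sum_i(x_i-x_{i-1})(\ell-i+1)=\Gamma\sum_ix_i.$$
Finitely many neighborhoods cover the orthogonal group. Hence $\psi(H)\ge(\tau-\Gamma)\sum_ix_i-C'$, with $C'$ independent of $H$. The sublevel sets of $\psi$ are therefore compact.

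At a minimizer $H$, the matrix $H-\epsilon vv^\top$ is feasible for every $v$ and all small $\epsilon>0$. Thus $\nabla\psi(H)\preceq0$. Differentiating gives
$$H^{1/2}\nabla\psi(H)H^{1/2}=\sum_nd_nL_n(X^\star H^{1/2})-\tau I.$$
So $\gamma(X^\star H^{1/2})\le\tau$. ∎

## C PROOF OF THEOREM 3

A pair $E,E'\in\mathcal E_\tau$ is built from four families, each of matrix rank at most $R$. Multiplying on the right by an orthonormal basis of their joint row space changes neither (4) nor their spectral loads. After padding with zero columns, we may assume $K=4R$.

**Approximation.** Fix $0<\epsilon\le1$ and $E=X-X'\in\mathcal E_\tau$ with $\|E\|_F\le1$. Let $P_n^\perp=I-U_n^\star U_n^{\star\top}$. The matrix $P_n^\perp X_{(n)}=P_n^\perp E_{(n)}$ has rank at most $r_n$ and Frobenius norm at most one.

Let $F_n$ contain its left singular vectors with singular value above $\epsilon\sqrt{d_n/\tau}$. There are at most $\min\{r_n,\tau/(d_n\epsilon^2)\}$ of them. The projection $B_n=P_n^\perp-F_nF_n^\top$ annihilates $U_n^\star$. Therefore (9) and $\|L_n(X)\|\le\tau/d_n$ give
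$$\|E\times_nB_n\|=\|X\times_nB_n\|\le\|B_nX_{(n)}\|\sqrt{\tau/d_n}\le\epsilon.$$

Let $\Pi=\bigotimes_n(I-B_n)$. Telescoping over the modes gives $\|E-\Pi E\|\le N\epsilon$. At most $q=\lfloor\min\{4R,\epsilon^{-2}\}\rfloor$ singular values of $\Pi E$ exceed $\epsilon$. Dropping the others shows that $E$ is within $(N+1)\epsilon$, in spectral norm, of a matrix
$$\Big(\bigotimes_n[U_n^\star,F_n]\Big)GH^\top.\tag{10}$$
Here $F_n,G,H$ have spectral norm at most one, $G$ has at most $2^NR$ rows, and $H$ has $4R$ rows. Both $G$ and $H$ have at most $q$ columns.

**Covering.** Pad these matrices with zeros to their maximal sizes. Since $\sum_nd_nr_n\le\ell\Gamma\le R\tau$, their total number of entries is at most
$$C(R+\tau)\min\{R,\epsilon^{-2}\}.$$
The map (10) is $C$-Lipschitz in the spectral norms of its arguments. The unit ball of any $k$-dimensional normed space has an $\epsilon$-net of size $(3/\epsilon)^k$. Hence the spectral-norm covering numbers $\mathsf N$ of $\mathcal K=\{E\in\mathcal E_\tau:\|E\|_F\le1\}$ satisfy
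$$\log\mathsf N(\mathcal K,C\epsilon)\le C(R+\tau)\min\{R,\epsilon^{-2}\}\log(3/\epsilon).$$
Splitting the integral at $\epsilon=R^{-1/2}$ gives
$$\int_0^\infty\sqrt{\log\mathsf N(\mathcal K,\epsilon)}\,d\epsilon\le C\sqrt{R+\tau}\,\log^{3/2}(2R).\tag{11}$$

**Concentration.** The set $\mathcal K'=\{(E\pm E')/2:E,E'\in\mathcal K\}$ also satisfies (11), with a larger constant. Apply Lemma 2 to the vector $\operatorname{vec}A$ and the matrices $m^{-1/2}E^\top\otimes I_m$ for $E\in\mathcal K'$. Their Frobenius norms are at most one, and their spectral norms are at most $m^{-1/2}$. Their entropy integral is $m^{-1/2}$ times that of $\mathcal K'$.

Under the assumed bound on $m$, we obtain
$$\sup_{E\in\mathcal K'}\big|\tfrac1m\|AE\|_F^2-\|E\|_F^2\big|\le\delta/2$$
with probability at least $1-2e^{-c\delta^2m}$. Polarization and rescaling give (4). ∎

## D PROOF OF THEOREM 4 AND PROPOSITION 1

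### D.1 Upper Bound

Work on the event that (4) holds with $\delta=1/4$ and that $\|\Xi\|\le C\sigma\sqrt{m+K}$. By Theorems 2 and 3 and Lemma 1, it has probability at least $1-Ce^{-cm}$. Define
$$\nu=\sup\{\langle\Xi,AE\rangle/m:E\in\mathcal E_\tau,\ \|E\|_F\le1\}.$$
We claim that $\nu\le C\sigma\sqrt{p/m}$.

If $K\ge m$, then $\operatorname{rank}(AE)\le2R$ and $\|AE\|_F^2\le2m$ give
$$\nu\le\|\Xi\|\sqrt{2R}\sqrt{2m}/m\le C\sigma\sqrt{KR/m}.$$

If $K<m$, condition on $\Xi$ alone. The Gaussian process $E\mapsto\langle A,\Xi E^\top\rangle$ has increments of standard deviation at most $\|\Xi\|\|E-E'\|_F$. Each $E$ equals $(\bigotimes_nV_n)G$, with $V_n\in\mathbb R^{d_n\times2r_n}$, $\|V_n\|\le1$ and $\|G\|_F\le1$. The index set thus has Frobenius covering numbers at most $(C/\epsilon)^{Cp}$. Lemma 3 gives $\nu\le C\|\Xi\|\sqrt p/m$ with probability at least $1-2e^{-p}$. This proves the claim.

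Now let $e_t=\|X^t-X^\star\|_F$. We allow $Z^t$ to be replaced by some $\tilde Z$ within distance $\eta$, and the projection to have error $\eta^2$ in squared distance. Since $X^\star$ is feasible,
$$e_{t+1}^2\le2\langle X^{t+1}-X^\star,\tilde Z-X^\star\rangle+\eta^2.$$
We also have
$$Z^t-X^\star=(I-A^\top A/m)(X^t-X^\star)+A^\top\Xi/m.$$
Both $X^t-X^\star$ and $X^{t+1}-X^\star$ lie in $\mathcal E_\tau$. By (4),
$$e_{t+1}^2\le2e_{t+1}(e_t/4+\nu+\eta)+\eta^2.$$
Hence $e_{t+1}\le e_t/2+2\nu+3\eta$, and $e_t\le2^{-t}e_0+4\nu+6\eta$. Taking $\eta=0$ gives (6).

### D.2 Minimax Lower Bound

Let $X^\circ\in\mathcal M^\circ$ satisfy $\gamma(X^\circ)<\tau$, and put $p'=\dim\mathcal M^\circ\ge\max\{2,p/2\}$. For any $h>0$, a volume argument gives $2^{p'}$ tangent vectors $v_j$ at $X^\circ$, with norms at most $2h$ and pairwise distances at least $h$.

The cone $\mathcal M_\tau$ contains a neighborhood of $X^\circ$ in $\mathcal M^\circ$. So $\mathcal M_\tau\cap\mathcal M^\circ$ contains points $\lambda X^\circ+v_j+o(1)$ as $\lambda\to\infty$. For large $\lambda$, their pairwise distances lie in $[h/2,5h]$.

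The Kullback–Leibler divergence between the laws of $(A,Y)$ under $X$ and $X'$ is $m\|X-X'\|_F^2/(2\sigma^2)$. Take $h^2=c\sigma^2p'/m$. By Fano's inequality, every estimator has error at least $h/4$ with probability at least $1/4$ at one of these points. ∎

### D.3 Proof of Proposition 1

For a matrix made of $K\times K$ square blocks, let $\operatorname{Tr}_b$ replace each block by its trace. This map preserves the semidefinite order. For a family with orthonormal factors and cores $S$, the matrix $L_n$ is $\operatorname{Tr}_b$ of the projection onto the row space of $S_{(n)}$.

Consider the following equations in $U_1,U_2$ and a fixed number of further real unknowns, namely the entries of $S_k,T_k,\Pi_n,F$:
$$U_n^\top U_n=I,\qquad T_k=U_1^\top Z_kU_2,\qquad\Pi_n^\top\Pi_n=\Pi_n,$$
$$S_{(n)}\Pi_n=S_{(n)},\qquad\sum_nd_n\operatorname{Tr}_b\Pi_n+F^\top F=\tau I.$$
They force $\Pi_n$ to be an orthogonal projection whose range contains the row space of $S_{(n)}$. Hence the families $X=(U_1S_kU_2^\top)_k$ obtained from solutions are exactly those in $\mathcal M_\tau$. For such a family,
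$$\|X-Z\|_F^2=\|Z\|_F^2+\sum_k\big(\|S_k\|_F^2-2\langle S_k,T_k\rangle\big).$$
An upper bound on this quantity is one more quadratic equation, with a squared slack variable. The total number of equations is independent of $d_1,d_2$. Apply Lemma 5 and bisect the upper bound over $[0,\|Z\|_F^2]$. ∎

## E PROOF OF THEOREM 5

Let $P=Q^\star Q^{\star\top}$ and $A^\star=AQ^\star$. The matrices $Y,W,W_\perp$ depend only on $(A^\star,\Xi)$, which is independent of $A(I-P)$. Conditionally on $(A^\star,\Xi)$, we can therefore write
$$(I-P)A^\top W=(I-P)G,\qquad W_\perp^\top A(I-P)=G'(I-P),$$
where $G\in\mathbb R^{D\times R}$ and $G'\in\mathbb R^{(m-R)\times D}$ are standard Gaussian.

Since $\ell=R$, we have
$$\sigma_R(X^\star)\|W_\perp^\top A^\star\|\le\|W_\perp^\top AX^\star\|\le\sigma_{R+1}(Y)+\|\Xi\|\le2\|\Xi\|.$$
By Lemma 1, with probability at least $1-2e^{-cm}$,
$$\|W_\perp^\top A^\star\|\le C\zeta\sqrt m.\tag{12}$$

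### E.1 Comparison with the Subspace Error

For orthonormal factors $U=(U_n)$, put $Q=\bigotimes_nU_n$ and
$$x_n=\tfrac1r\|(I-U_n^\star U_n^{\star\top})U_n\|_F^2,\qquad\phi(U)=\tfrac1R\|(I-P)Q\|_F^2=1-\prod_n(1-x_n).$$
As a family of $R$ tensors, $Q$ has $L_n(Q)=I/r^{N-1}$. Thus $Q\in\mathcal M_\tau$ and $(I-P)Q\in\mathcal E_\tau$ for $\tau=Nd/r^{N-1}$. Theorem 2 applied to $Q^\star$ gives $\tau\ge\Gamma$.

Now decompose
$$W_\perp^\top AQ=G'(I-P)Q+W_\perp^\top A^\star Q^{\star\top}Q.$$
Apply Theorem 3 to $G'$ with a small constant $\delta$, and use (12). Simultaneously for all $U$,
$$\Big|\sqrt{f(U)/((m-R)R)}-\sqrt{\phi(U)}\Big|\le\delta\sqrt{\phi(U)}+C\zeta.$$
Consequently, for a constant $C_0$,
$$f(U)\le f(U')\quad\Longrightarrow\quad\phi(U)\le\big(1+\tfrac1{4N}\big)\phi(U')+C_0\zeta^2.\tag{13}$$

### E.2 Contraction

Let $b_t=2^{-t}/(4N)+4C_0\zeta^2$. Since $\zeta\le c$, we have $b_t\le1/(2N)$. Suppose all $x_i\le b_t$ before mode $n$ is updated. Then $\pi=\prod_{i\ne n}(1-x_i)\ge1-Nb_t\ge1/2$.

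The update does at least as well on $f$ as replacing $U_n$ by $U_n^\star$. So, by (13), the new error $x_n^+$ satisfies
$$1-\pi+\pi x_n^+\le\big(1+\tfrac1{4N}\big)(1-\pi)+C_0\zeta^2.$$
Hence $x_n^+\le b_t/2+2C_0\zeta^2=b_{t+1}\le b_t$. After one sweep, all errors are at most $b_{t+1}$. It remains to show that the initial errors are at most $b_0$.

### E.3 Initialization

Fix a small constant $\epsilon$, and let the net have radius $\epsilon$. Put $S=A^{\star\top}W/\sqrt m$. Then
$$Z=Q^\star S+(I-P)G/\sqrt m,\qquad mSS^\top=A^{\star\top}A^\star-(W_\perp^\top A^\star)^\top W_\perp^\top A^\star.$$
By Lemma 1, (7) and (12), we have $\|SS^\top-I\|\le\epsilon$ and $\|Q^{\star\top}G\|\le\epsilon\sqrt m$ with probability at least $1-Ce^{-cm}$.

The polar decomposition of $S$ gives a net point $O$ with $\|SO-I\|\le3\epsilon$. This point depends only on $(A^\star,\Xi)$, so $GO$ is still standard Gaussian. Therefore
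$$ZO=Q^\star+Q^\star\Delta+GO/\sqrt m,\qquad\|\Delta\|\le4\epsilon.\tag{14}$$

The spectral start is unchanged if $Z$ is replaced by $ZO$. Both starts thus take leading left singular vectors of a $p_1\times p_2$ rearrangement of (14), which we write as
$$M=M_0+M_1+\tilde G/\sqrt m.$$
Here $M_0M_0^\top=\lambda\Pi$ for a projection $\Pi$. The rows of $M_0+M_1$ lie in a deterministic space of dimension $p_0$. The values are as follows.

| Start | $p_1$ | $p_2$ | $p_0$ | $\lambda$ | Range of $\Pi$ |
|---|---|---|---|---|---|
| Spectral | $d$ | $d^{N-1}R$ | $r^{N-1}R$ | $r^{N-1}$ | $\operatorname{col}U_n^\star$ |
| Lifted | $dr$ | $(dr)^{N-1}$ | $r^{2N-2}$ | $R$ | $\operatorname{span}(\operatorname{vec}U_n^\star)$ |

The second row holds because the lifted form of $Q^\star$ is the rank-one tensor $\bigotimes_n\operatorname{vec}U_n^\star$.

In both cases $\|M_1\|\le4\epsilon\sqrt\lambda$. For the spectral start, this follows by taking a partial trace of $Q^\star\Delta\Delta^\top Q^{\star\top}\preceq16\epsilon^2P$. For the lifted start, it follows from $\|M_1\|\le\|\Delta\|_F$.

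Apply Lemma 1 to $\tilde G$ and to its restriction to the deterministic row space. With probability at least $1-Ce^{-cd}$,
$$\Big\|MM^\top-\lambda\Pi-\frac{p_2}mI\Big\|\le C\epsilon\lambda+C\sqrt{\frac{\lambda(p_1+p_0)}m}+C\frac{\sqrt{p_1p_2}}m.$$
In both cases $(p_1+p_0)/\lambda\le d/r^{N-1}+R$ and $\sqrt{p_1p_2}/\lambda=m_0$. By (7), the right side is at most $C\epsilon\lambda$. The Davis–Kahan theorem then bounds the angle between the leading eigenspace and the range of $\Pi$ by $C\epsilon$.

For the spectral start, this gives $x_n\le C\epsilon^2\le b_0$.

For the lifted start, the reshaped singular vector is within $C\epsilon$ of $\pm U_n^\star/\sqrt r$ in Frobenius norm. Any $r$-dimensional space containing its columns therefore has $x_n\le C\epsilon^2$. By (13), the selected candidate satisfies
$$\max_nx_n\le\phi\le C\epsilon^2+C_0\zeta^2\le b_0.$$

This proves the bound on the factors. If $\sigma=0$, the fit $Q(AQ)^\dagger Y$ is a smooth function of $\operatorname{col}Q$ near $\mathcal U^\star$, because $A^\star$ is injective. It equals $X^\star$ at $\mathcal U^\star$, so it also converges linearly. ∎

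## F TECHNICAL LEMMAS

**Lemma 1** (Vershynin, 2010, Corollary 5.35). *Let $G$ be a standard Gaussian $a\times b$ matrix with $a\le b$. With probability at least $1-2e^{-u^2/2}$, all its singular values are within $\sqrt a+u$ of $\sqrt b$.*

**Lemma 2** (Krahmer et al., 2014, Theorem 3.1 with their inequality (2.1)). *Let $\mathcal B$ be a set of matrices with $\|B\|_F\le1$ and $\|B\|\le\beta$. Suppose its spectral-norm entropy integral $J=\int_0^\infty\sqrt{\log\mathsf N(\mathcal B,\epsilon)}\,d\epsilon$ is at most one. For a standard Gaussian vector $g$ and $0<u\le1$, with probability at least $1-2e^{-cu^2/\beta^2}$,*
$$\sup_{B\in\mathcal B}\big|\|Bg\|^2-\|B\|_F^2\big|\le C(J+\beta)+u.$$

**Lemma 3** (Vershynin, 2018, Theorem 8.1.6). *Consider a centered Gaussian process whose increments have standard deviations bounded by a metric with diameter $\Delta$ and entropy integral $J$. With probability at least $1-2e^{-u^2}$, all its increments are at most $C(J+u\Delta)$.*

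**Lemma 4** (Bochnak et al., 1998, Sections 2.8 and 9.3). *If $h:S\to T$ is a semialgebraic map whose fibers have dimension at most $k$, then $\dim h(S)\le\dim S\le\dim T+k$.*

**Lemma 5** (Grigoriev & Pasechnik, 2005, Theorem 1.2). *For a fixed number of quadratic equations with integer coefficients, in any number of real unknowns, one can decide solvability in polynomial time. If a solution exists, one can also compute one, represented by real algebraic numbers, in polynomial time.*
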